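\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}

\begin{document}

\title{\Large Total Unimodularity and Strongly Polynomial Solvability of
Source-SCC Grouped Input Selections: a Short Flow-based Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers choosing input links of minimum number, of minimum cost,
or of minimum cost under a cardinality bound, so that a structurally
controllable system remains so. The costs are non-negative. Under the
source-SCC grouped input constraint, Zhang, Xia, and Zhan proved that their
integer programs for these problems have totally unimodular constraint
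matrices, are solved by their linear programming relaxations, and are solvable
in strongly polynomial time. We give a short proof of all three assertions
under the same assumptions. It rests on one acyclic network in which both the
variables and the constraints are arcs. Flow conservation gives a matrix
identity that implies total unimodularity. In the same network, at most $n$
shortest-path computations solve each problem, where $n$ is the number of
states.
\end{abstract}

\section{Introduction}

Deciding where inputs should act is a basic step in control design. When only
the zero pattern of a system is known, the usual requirement is structural
controllability \cite{Lin,Dion}. It consists of a reachability condition and a
matching condition. Either one is easy to meet at minimum cost, but a single
input link may serve both, so the two cannot be optimized separately.

For dedicated inputs, each of which actuates one state, polynomial algorithms
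are given in \cite{PKA1,Olshevsky,PKA2}. For prescribed non-dedicated links,
Dey, Balachandran, and Chatterjee \cite{Dey} solve several special classes and
give a $2$-approximation in general. Zhang, Xia, and Zhan \cite{ZXZ}
introduced the \emph{source-SCC grouped input constraint}: an input that acts
on a source strongly connected component (SCC) acts nowhere else. They wrote
three link selection problems as integer linear programs (ILPs), and showed
that under this constraint the constraint matrices are totally unimodular
(TU), the linear programming (LP) relaxations are exact, and the problems are
strongly polynomially solvable. The LP approach was later applied to the
selection of whole inputs \cite{ZXLS}.

The proof in \cite{ZXZ} treats square submatrices by induction, with cases,
subcases, and the Ghouila-Houri criterion. A second case analysis handles the
cardinality bound, and strong polynomiality is taken from the theorem of
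Artmann, Weismantel, and Zenklusen on bimodular integer programs
\cite{AWZ}.\footnote{Statement numbers and comparisons of proofs refer to the
arXiv version of \cite{ZXZ}. We know its journal version and \cite{ZXLS} only
from their abstracts.}

In this paper, we replace these three steps by one observation: \emph{the LP
of \cite{ZXZ} is a minimum cost flow problem}, in the network of
Table~\ref{tab}. Checking this takes three conservation equations. Total
unimodularity then follows from one matrix identity, and strong polynomiality
from $n$ augmentations. The latter also gives a graph-theoretic algorithm
under the grouped constraint, which \cite{ZXZ} left for future work. No result
of \cite{ZXZ} is used. Beyond the criterion for structural controllability, we
need only determinants, basic facts on polytopes, the decomposition of a flow
into paths and cycles, and the standard algorithms for SCCs and shortest paths.

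The ILPs and the rule for recovering links from them are due to \cite{ZXZ}, and
our tools are classical. The determinant argument is the one for Tutte's
network matrices \cite{Tutte}, \cite[Sec.~13.3]{Schrijver}, and the network was
suggested by Edmonds' theorem on two laminar families \cite{Edmonds} (see
Remark~\ref{rem-laminar}). Networks with a node for each source SCC have been
used to approximate the selection of whole inputs \cite{MCB}, and to meet
quotas of dedicated unit-cost actuators \cite[Sec.~3.1]{WD}. Our contribution
is the identification of the LP of \cite{ZXZ}, including its cardinality bound,
with a flow problem. We have not seen this elsewhere.

Section~\ref{sec-problem} states the problems, and Section~\ref{sec-pre}
collects the classical facts. Section~\ref{sec-ilp} derives the ILPs.
Section~\ref{sec-main} proves the main theorem, Section~\ref{sec-ex} works
through an example, and Section~\ref{sec-con} concludes.

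\textbf{Notations and terminologies:} For a vector $y$ and an index set $S$,
write $y(S)=\sum_{e\in S}y_e$. The set of edges at a vertex $v$ of a bipartite
graph is $\delta(v)$. A minor is the determinant of a square submatrix, and a
matrix is TU if all its minors lie in $\{0,\pm1\}$. An algorithm is strongly
polynomial if its number of arithmetic operations is polynomial in the number
of input items and, on rational data, all numbers it computes have polynomial
encoding length.

\section{Problem formulations}\label{sec-problem}

Let $A\in\{0,*\}^{n\times n}$ and $B\in\{0,*\}^{n\times m}$ be the zero
patterns of a system $\dot x=\tilde Ax+\tilde Bu$. The pair $(A,B)$ is
\emph{structurally controllable} if some real values of the $*$ entries make
the system controllable. Each $*$ entry of $B$ is an \emph{input link} $e$,
with a cost $w_e$. For a set $F$ of links, let $B_F$ retain only the $*$
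entries in $F$. Call $F$ \emph{admissible} if $(A,B_F)$ is structurally
controllable. Given an integer $k\ge0$, the problems are
\begin{align*}
\cP_1:&\quad \min\{|F| : F\text{ admissible}\},\\
\cP_2:&\quad \min\{w(F) : F\text{ admissible}\},\\
\cP_3:&\quad \min\{w(F) : F\text{ admissible},\ |F|\le k\}.
\end{align*}
We keep the standing assumptions of \cite{ZXZ}.

\begin{assumption}\label{as1}
The set of all input links is admissible.
\end{assumption}

\begin{assumption}\label{as2}
All costs are finite and non-negative.
\end{assumption}

\section{Preliminaries}\label{sec-pre}

The state digraph has vertices $x_1,\dots,x_n$ and an edge $(x_j,x_i)$ whenever
$A_{ij}=*$. A \emph{source SCC} is an SCC that no edge enters from outside.
Index the source SCCs by $\cI=\{1,\dots,r\}$.

Let $X_L$ and $X_R$ be two copies of the states, and let $U$ be the set of
inputs. The bipartite graph of $(A,B)$ has sides $X_R\cup U$ and $X_L$, and
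edge set $E=E_{XX}\cup E_{UX}$, where
\begin{align*}
E_{XX}&=\{(x_j^R,x_i^L):A_{ij}=*\},\\
E_{UX}&=\{(u_j,x_i^L):B_{ij}=*\}.
\end{align*}
We identify the input links with $E_{UX}$ and put $N=|E|$. For $i\in\cI$, let
$E_i$ be the set of links that end in the $i$th source SCC.

\begin{theorem}[\cite{Lin,Dion}]\label{thm-lin}
A set $F\subseteq E_{UX}$ is admissible if and only if i) $F$ meets $E_i$ for
every $i\in\cI$, and ii) $E_{XX}\cup F$ contains a matching that covers $X_L$.
\end{theorem}

Condition i) says that every state can be reached from an input. Next come two
textbook lemmas, with their proofs.

\begin{lemma}[Poincar\'e; see \cite{Schrijver}]\label{lem-inc}
A $\{0,\pm1\}$ matrix with at most one $+1$ and at most one $-1$ in each column
is TU.
\end{lemma}

\begin{proof}
If every column of a square submatrix has two nonzero entries, its rows sum to
zero. Otherwise, expand along a column with at most one nonzero entry and use
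induction.
\end{proof}

A \emph{network} is a digraph with a source $s$, a sink $t$, real arc costs,
and capacities in $\{0,1,2,\dots\}\cup\{\infty\}$. No arc enters $s$ or leaves
$t$, and all other nodes are \emph{inner}. A real vector on the arcs is
\emph{conserved} if inflow equals outflow at each inner node. It is a
\emph{flow} if, in addition, each entry lies between $0$ and the capacity. Its
\emph{value} is the inflow at $t$.

\begin{lemma}[Successive shortest paths; see \cite{AMO}]\label{lem-ssp}
Given an acyclic network and an integer $q\ge0$, at most $q$ shortest-path
computations either show that no flow has value $q$, or find an integral flow
that is cheapest among all real flows of value $q$.
\end{lemma}

\begin{proof}
By acyclicity, zero is the only flow of value $0$. Suppose $f$ is integral and
cheapest among flows of value $p$. Its residual digraph contains each arc that
is below capacity, and, at the negated cost, the reverse of each arc with
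positive flow. By integrality, one unit can be sent along any simple residual
path or cycle. In particular, no residual cycle has negative cost.

Let $f'$ be any flow of value $p+1$. Then $f'-f$, with negative entries read on
the reverse arcs, decomposes into residual cycles and residual $s$--$t$ paths
with non-negative weights, the path weights summing to $1$. Hence a residual
$s$--$t$ path exists, and $f'$ costs at least as much as $f$ plus a shortest
such path. So if there is no path, there is no flow of value $p+1$ or, by
scaling, of larger value. Otherwise, sending one unit along a shortest path
gives an integral cheapest flow of value $p+1$.
\end{proof}

\section{ILP formulations of $\cP_1$, $\cP_2$, and $\cP_3$}\label{sec-ilp}

By Assumption~\ref{as1}, each $E_i$ with $i\in\cI$ is nonempty. Fix a cheapest
link $\ell_i\in E_i$, and let $w_i^{\min}$ be its cost. The program
$\cP_3^{\rm LP}$ of \cite{ZXZ} has variables $y\in\mathbb R^E$ and
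$z\in\mathbb R^{\cI}$, and minimizes
\[
c(y,z)=\sum_{e\in E_{UX}}w_ey_e+\sum_{i\in\cI}(1-z_i)w_i^{\min}
\]
subject to
\begin{align}
y(\delta(v))&=1, && v\in X_L,\label{c1}\\
y(\delta(v))&\le1, && v\in X_R\cup U,\label{c2}\\
z_i-y(E_i)&\le0, && i\in\cI,\label{c3}\\
y(E_{UX})-z(\cI)&\le k-r,\label{c4}\\
0\le y_e,\,z_i&\le1, && e\in E,\ i\in\cI.\label{c5}
\end{align}
Dropping \eqref{c4} gives $\cP_2^{\rm LP}$, and then setting all link costs to
$1$ gives $\cP_1^{\rm LP}$. Requiring $y$ and $z$ to be integral gives
$\cP_j^{\rm ILP}$.

For $k=|E_{UX}|+r$, both $|F|\le k$ and \eqref{c4} are redundant. So the cases
$j=1,2$ are special cases of $j=3$, for the problems and the programs alike,
and the proofs need only treat $j=3$.

\begin{theorem}[{\cite[Theorems 2--3]{ZXZ}}]\label{thm-ilp}
Under Assumptions \ref{as1}--\ref{as2}, for $j=1,2,3$, problem $\cP_j$ is
feasible if and only if $\cP_j^{\rm ILP}$ is. Their optimal values agree, and
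an optimal $(y,z)$ gives the optimal link set
\[
F(y,z)=\{e\in E_{UX}:y_e=1\}\cup\{\ell_i:z_i=0\}.
\]
\end{theorem}

\begin{proof}
Let $(y,z)$ be feasible and integral. By \eqref{c1}--\eqref{c2}, $y$ indicates
a matching that covers $X_L$. The set $F(y,z)$ meets $E_i$, by \eqref{c3} if
$z_i=1$ and in $\ell_i$ if $z_i=0$. So it is admissible. Its cost is at most
$c(y,z)$, and its size is at most $y(E_{UX})+r-z(\cI)\le k$.

Conversely, let $F$ be admissible with $|F|\le k$. Let $y$ indicate a matching
in $E_{XX}\cup F$ that covers $X_L$, and put $z_i=\min\{1,y(E_i)\}$. For each
$i$ with $z_i=0$, the set $F$ contains a link of $E_i$ outside the matching.
The $E_i$ are disjoint, so $y(E_{UX})+r-z(\cI)\le|F|$ and $c(y,z)\le w(F)$.
Thus $(y,z)$ is feasible and costs no more than $F$.
\end{proof}

\section{LP relaxations and total unimodularity via one network}
\label{sec-main}

\subsection{Total unimodularity and the network}

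\begin{assumption}[Source-SCC grouped input constraint \cite{ZXZ}]\label{as3}
If an input has a link into a source SCC, then all its links end in that SCC.
\end{assumption}

For $i\in\cI$, let $U_i$ be the set of inputs with a link in $E_i$, and let
$U_0$ contain the remaining inputs. Assumption~\ref{as3} gives
\begin{equation}\label{group}
U=U_0\sqcup\dots\sqcup U_r,\qquad
E_i=\bigsqcup_{u\in U_i}\delta(u)\quad(i\in\cI).
\end{equation}
Let $M$ be the coefficient matrix of the left-hand sides of
\eqref{c1}--\eqref{c3}, and $\hat M$ that of \eqref{c1}--\eqref{c4}.

\begin{proposition}\label{prop-tu}
Take any bipartite graph with sides $X_R\sqcup U$ and $X_L$, whether or not it
comes from a system. Let $E_{UX}$ be the set of edges at $U$, and let the sets
$U_i$ and $E_i$ satisfy \eqref{group} for some $r\ge0$. Then $M$ and $\hat M$
are TU.
\end{proposition}

This contains \cite[Propositions 1--2]{ZXZ}, where group $0$ is numbered $r+1$.
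The proof is in Section~\ref{sec-proof}.

Define a network $\cD$ as follows. Direct all edges of the bipartite graph
towards $X_L$, and add nodes $s,t,g_0,\dots,g_r$. The arcs are listed in
Table~\ref{tab}, where $w_e=0$ for $e\in E_{XX}$. The network is acyclic, since
every arc goes forward in the order $s,g_0,\dots,g_r,U,X_R,X_L,t$.

\begin{table}[ht]
\centering
\caption{The network $\cD$}\label{tab}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{llcc}
\hline
Arc & Entry & Capacity & Cost\\
\hline
\multicolumn{4}{l}{\emph{Variable arcs}}\\
$e\in E$ & $y_e$ & $1$ & $w_e$\\
$(s,g_i)$, $i\in\cI$ & $z_i$ & $1$ & $-w_i^{\min}$\\
\hline
\multicolumn{4}{l}{\emph{Constraint arcs}}\\
$(v,t)$, $v\in X_L$ & $y(\delta(v))$ & $1$ & $0$\\
$(s,v)$, $v\in X_R$ & $y(\delta(v))$ & $1$ & $0$\\
$(g_i,v)$, $v\in U_i$, $0\le i\le r$ & $y(\delta(v))$ & $1$ & $0$\\
$(g_0,g_i)$, $i\in\cI$ & $y(E_i)-z_i$ & $\infty$ & $0$\\
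$(s,g_0)$ & $y(E_{UX})-z(\cI)$ & $k-r$ & $0$\\
\hline
\end{tabular}
\end{table}

The idea is to buy $\ell_1,\dots,\ell_r$ in advance. A unit on $(s,g_i)$ trades
$\ell_i$ for a matching link in $E_i$. Every other matching link draws on the
remaining budget $k-r$, through $(s,g_0)$. The next lemma does not involve the
capacities or the costs.

\begin{lemma}\label{lem-key}
Suppose \eqref{group} holds. A real vector with entries $(y,z)$ on the variable
arcs of $\cD$ is conserved if and only if its entries on the constraint arcs
are those of Table~\ref{tab}.
\end{lemma}

\begin{proof}
Conservation at $v\in X_L\cup X_R\cup U$ says that the single constraint arc at
$v$ carries $y(\delta(v))$. Given this, conservation at $g_i$, $i\in\cI$, says
that $(g_0,g_i)$ carries
\[
\sum_{v\in U_i}y(\delta(v))-z_i=y(E_i)-z_i.
\]
Given both, conservation at $g_0$ says that $(s,g_0)$ carries
\[
\sum_{v\in U_0}y(\delta(v))+\sum_{i\in\cI}\bigl(y(E_i)-z_i\bigr)
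=y(E_{UX})-z(\cI).\qedhere
\]
\end{proof}

\subsection{LP relaxations and strongly polynomial solvability}

Together with Proposition~\ref{prop-tu}, the following is the main result of
\cite{ZXZ} (Theorems 4--6 there). The explicit bound in c) is an addition.

\begin{theorem}\label{thm-main}
Under Assumptions \ref{as1}--\ref{as3}, the following hold for $j=1,2,3$.
\begin{itemize}
\item[a)] The constraint matrix of $\cP_j^{\rm LP}$, in inequality form, is TU,
and every vertex of its feasible region is integral.
\item[b)] $\cP_j^{\rm LP}$ is feasible if and only if $\cP_j$ is. In that case
their optimal values agree, and every optimal vertex $(y,z)$ solves
$\cP_j^{\rm ILP}$ and gives an optimal solution $F(y,z)$ of $\cP_j$.
\item[c)] $\cP_j$ can be solved, or found infeasible, in strongly polynomial
time, by at most $n$ shortest-path computations in digraphs with $O(N)$ nodes
and arcs.
\end{itemize}
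\end{theorem}

\begin{proof}
a) Up to sign, each row of the constraint matrix is a row of $\hat M$ or a unit
row. Negating rows, repeating rows, and appending unit rows preserve total
unimodularity, so Proposition~\ref{prop-tu} applies. A vertex solves a
nonsingular square subsystem with an integral right-hand side, and is therefore
integral by Cramer's rule.

b) The feasible region is bounded, so if it is nonempty, the optimum is
attained at a vertex. Apply a) and Theorem~\ref{thm-ilp}.

c) By \eqref{c3} and $y\ge0$, the left-hand side of \eqref{c4} is non-negative.
So the problem is infeasible if $k<r$. Let $k\ge r$. By Lemma~\ref{lem-key},
Table~\ref{tab} is a bijection between the feasible points of $\cP_3^{\rm LP}$
and the flows of value $n$ in $\cD$. Indeed, a flow has value $n$ exactly when
all $n$ arcs into $t$ are saturated, which is \eqref{c1}. The bounds on the
other arcs are \eqref{c2}--\eqref{c5}, together with the implied inequalities
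$y(\delta(v))\ge0$ and $y(E_{UX})-z(\cI)\ge0$. The cost of the flow is $c(y,z)$
minus the constant $\sum_{i\in\cI}w_i^{\min}$. Hence Lemma~\ref{lem-ssp} with
$q=n$ detects infeasibility or finds an integral optimal $(y,z)$, and
Theorem~\ref{thm-ilp} turns it into an optimal link set.

After inputs without links are discarded, $m\le N$. Also $r\le n\le N$ by
Assumption~\ref{as1}. So $\cD$ has $O(N)$ nodes and arcs, and it can be built
from the edge lists in linear time. With the Bellman--Ford algorithm, the total
is $O(nN^2)$ operations. The only arithmetic is addition, subtraction, and
comparison, and each distance label is a signed sum of polynomially many costs.
The algorithm is thus strongly polynomial.
\end{proof}

\subsection{Proof of total unimodularity}\label{sec-proof}

\begin{proof}[Proof of Proposition~\ref{prop-tu}]
Put $\xi=(y,z)$, and write the entries of Table~\ref{tab} on the constraint
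arcs as $C\xi$. Up to the order and signs of its rows, $C$ is $\hat M$, and $M$
is a submatrix of $\hat M$. So it suffices to show that $C$ is TU.

Let $[\,P\ \ Q\,]$ be the node--arc incidence matrix of $\cD$ without the rows
$s$ and $t$, where $P$ holds the variable arcs and $Q$ the constraint arcs. It
is TU by Lemma~\ref{lem-inc}. There are as many constraint arcs as inner nodes,
so $Q$ is square. Lemma~\ref{lem-key} says that $P\xi+Q\eta=0$ if and only if
$\eta=C\xi$. Taking $\xi=0$ shows that $Q$ is nonsingular, whence
$\det Q=\pm1$. Moreover $P+QC=0$, that is,
\[
Q\,[\,-C\ \ I\,]=[\,P\ \ Q\,].
\]
Therefore all maximal minors of $[\,-C\ \ I\,]$ lie in $\{0,\pm1\}$. Every
minor of $C$ is one of these up to sign: take its columns, together with the
unit columns of the rows it omits.
\end{proof}

\begin{remark}\label{rem-laminar}
The network has the following origin. Negate the rows \eqref{c3} and the
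$z$-columns of $\hat M$. The rows become the indicator vectors of the sets
$\delta(v)$, $E_i\cup\{i\}$, and $E_{UX}\cup\cI$. The sets $\delta(v)$ with
$v\in X_L$ are disjoint, and by \eqref{group} any two of the remaining sets are
disjoint or nested. So Proposition~\ref{prop-tu} is also an instance of
Edmonds' theorem that the incidence matrix of a union of two laminar families
is TU \cite{Edmonds}, \cite[Chap.~41]{Schrijver}. The constraint arcs form the
two trees that represent these families. The proof above does not use that
theorem.
\end{remark}

\section{Illustrative example}\label{sec-ex}

Take three states with edges $(x_1,x_2)$, $(x_2,x_1)$, $(x_2,x_3)$, and links
$(u_1,x_1^L)$, $(u_1,x_2^L)$, $(u_2,x_3^L)$ of costs $5$, $1$, $2$. The only
source SCC is $\{x_1,x_2\}$. Thus $U_1=\{u_1\}$, $U_0=\{u_2\}$,
$\ell_1=(u_1,x_2^L)$, and $w_1^{\min}=1$. The first two augmentations can use
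the zero-cost paths $s,x_1^R,x_2^L,t$ and $s,x_2^R,x_1^L,t$.

For $k=1$, the arc $(s,g_0)$ has capacity $0$. The third path is then
$s,g_1,u_1,x_1^L,x_2^R,x_3^L,t$, of cost $4$. It gives $z_1=1$ and the optimal
set $\{(u_1,x_1^L)\}$, of cost $5$.

For $k=2$, the third path is $s,g_0,u_2,x_3^L,t$, of cost $2$. Now $z_1=0$, so
$\ell_1$ is kept. The optimal set is $\{(u_1,x_2^L),(u_2,x_3^L)\}$, of
cost~$3$.

\section{Conclusions}\label{sec-con}

Under the source-SCC grouped input constraint, the LPs of Zhang, Xia, and Zhan
are minimum cost flow problems. This one fact accounts for their total
unimodularity, their exactness, and their strongly polynomial solvability, with
or without a cardinality bound. The constraint enters only through
\eqref{group}, and without it the matrices need not be TU
\cite[Example~1]{ZXZ}.

\begin{thebibliography}{99}
\footnotesize

\bibitem{Lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans.
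Autom. Control}, vol.~19, pp.~201--208, 1974.

\bibitem{Dion} J.-M. Dion, C. Commault, and J. van der Woude, ``Generic
properties and control of linear structured systems: a survey,''
\emph{Automatica}, vol.~39, pp.~1125--1144, 2003.

\bibitem{PKA1} S. Pequito, S. Kar, and A. P. Aguiar, ``A framework for
structural input/output and control configuration selection in large-scale
systems,'' \emph{IEEE Trans. Autom. Control}, vol.~61, pp.~303--318, 2016.

\bibitem{Olshevsky} A. Olshevsky, ``Minimum input selection for structural
controllability,'' in \emph{Proc. American Control Conference}, 2015;
arXiv:1407.2884.

\bibitem{PKA2} S. Pequito, S. Kar, and A. P. Aguiar, ``Minimum cost
input/output design for large-scale linear structural systems,''
\emph{Automatica}, vol.~68, pp.~384--391, 2016.

\bibitem{Dey} P. Dey, N. Balachandran, and D. Chatterjee, ``On minimum cost
sparsest input-connectivity for controllability of linear systems,''
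arXiv:1806.00586, 2018.

\bibitem{ZXZ} Y. Zhang, Y. Xia, and Y. Zhan, ``Total unimodularity and strongly
polynomial solvability of constrained minimum input selections for structural
controllability: an LP-based method,'' arXiv:2108.04735, 2021; \emph{IEEE
Trans. Autom. Control}, vol.~69, pp.~387--394, 2024.

\bibitem{ZXLS} Y. Zhang, Y. Xia, S. Liu, and Z. Sun, ``On polynomially solvable
constrained input selections for fixed and switched linear structured
systems,'' \emph{Automatica}, vol.~158, 2023.

\bibitem{AWZ} S. Artmann, R. Weismantel, and R. Zenklusen, ``A strongly
polynomial algorithm for bimodular integer linear programming,'' in
\emph{Proc. 49th ACM STOC}, 2017, pp.~1206--1219.

\bibitem{Tutte} W. T. Tutte, ``Lectures on matroids,'' \emph{J. Res. Nat. Bur.
Standards}, vol.~69B, pp.~1--47, 1965.

\bibitem{Schrijver} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra
and Efficiency}. Springer, 2003.

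\bibitem{Edmonds} J. Edmonds, ``Submodular functions, matroids, and certain
polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon
and Breach, 1970, pp.~69--87.

\bibitem{MCB} S. Moothedath, P. Chaporkar, and M. N. Belur, ``Approximating
constrained minimum input selection for state space structural
controllability,'' arXiv:1704.04608, 2017.

\bibitem{WD} Q. Wang and D. Dong, ``Algorithms for robust dedicated actuator
placement,'' arXiv:2611.15205, 2026.

\bibitem{AMO} R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, \emph{Network
Flows: Theory, Algorithms, and Applications}. Prentice Hall, 1993.

\end{thebibliography}
\end{document}
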